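\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\mathcal L}
\newcommand{\piC}{\pi_{\mathcal C}}

\title{\bf A Short Proof of MCMC Convergence in Structurally Nonidentifiable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Han and Li proposed a geometric and a pseudo-marginal sampler for structurally non-identifiable models, each with a convergence theorem. We derive the ergodicity of both from one elementary inequality. Doeblin's argument subtracts $\varepsilon$ times the target from the transition kernel. We allow the remainder to be negative and let $\varepsilon$ tend to zero. This gives convergence in total variation from every initial state, without quoting any theorem about Markov chains. The pseudo-marginal theorem is false as printed. We prove it with the invariant measure, the resampling weights and the error bound corrected, under fewer assumptions, and we show why each correction is needed.
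\end{abstract}

\section{Introduction}

The output of a differential equation model often determines only certain combinations of its parameters. In the susceptible--infectious model with known population $N_0$, for instance, the reported cases $y=\rho I$ satisfy
\[
y'=(\beta N_0-\gamma)y-(\beta/\rho)y^2,\qquad y(0)=\rho I_0 .
\]
Four parameters enter through three combinations, so the likelihood is constant along curves, which a random-walk sampler explores slowly. Building on \citet{KK}, \citet{WHL}, henceforth WHL, gave two Markov chain Monte Carlo (MCMC) methods that exploit such level sets. Their theory consists of two theorems. WHL Theorem~3.1 asserts that the geometric sampler is uniformly ergodic. WHL Theorem~3.2 asserts that the pseudo-marginal sampler converges from every initial state, and bounds the error of the reconstructed parameter.

WHL obtain the first result from Doeblin's theorem. For the second they invoke Theorem~1 of \citet{AR}, which rests on the theory of irreducible aperiodic chains and concerns almost every initial state. The classical passage to every state uses Harris recurrence \citep{Tierney}. Several shorter routes through this theory are known. \citet{AG} derive Harris recurrence from the ergodic theorem. \citet{THA} use self-adjoint operators to treat initial laws with a density. \citet{KS} combine a coupling with a recurrence lemma. Closest to this note is \citet{Forre}, who also extends Doeblin's argument to densities with no uniform lower bound. He proves an overlap estimate for laws dominated by a multiple of the target, turns it into a contraction by renormalizing, and reaches general laws by Lebesgue decomposition and truncation.

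This note makes three contributions. (i) Lemma~\ref{lem} proves the convergence result behind both theorems with Fatou's lemma and dominated convergence, and with none of the steps just listed. (ii) Each theorem then follows from a short computation. In the pseudo-marginal case, a single identity gives the invariant measure and the reconstruction error. (iii) Two examples show that the printed error bound fails and that repairing the weights alone does not save it. Section~\ref{sec:pre} fixes notation, Section~\ref{sec:meth} contains the proofs, Section~\ref{sec:case} gives the examples, and Section~\ref{sec:dis} records sources and limitations.

\section{Preliminary}\label{sec:pre}

All state spaces are standard Borel, and all maps and densities are jointly measurable. We write $\Law(X)$ for the law of $X$ and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The supremum may be restricted to a countable generating algebra, so $\TV(P(x,\cdot),\nu)$ is measurable in $x$ for any kernel $P$.

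Let a probability measure $\Pi$ have density $p$ with respect to a $\sigma$-finite measure $\Lambda$. A Metropolis--Hastings step from $x$ proposes $y$ with $\Lambda$-density $q(y\mid x)>0$ and accepts it with probability $1\wedge\frac{p(y)q(x\mid y)}{p(x)q(y\mid x)}$, where $t/0=\infty$ for $t>0$. Proposals with $p(y)=0$, or outside the state space, are rejected. If $r(x)$ is the rejection probability, the kernel is
\begin{equation}\label{eq:form}
P(x,dy)=a(x,y)\,\Pi(dy)+r(x)\,\delta_x(dy),
\end{equation}
where
\begin{equation}\label{eq:a}
a(x,y)=\frac{q(y\mid x)}{p(y)}\wedge\frac{q(x\mid y)}{p(x)} .
\end{equation}
When $p(x)=p(y)=0$ we put $a(x,y)=1$, which does not affect \eqref{eq:form}. Thus $a$ is finite, positive and symmetric.

The posterior is a density $\pi=\tilde\pi/Z$ on $\Theta\subset\mathbb R^d$. The identifiable combinations form a rational map $\xi:\Theta\to\mathcal C\subset\mathbb R^m$ of generic rank $m$, so $J=\det(D\xi\,D\xi^\top)^{1/2}$ is defined and positive almost everywhere. Let $\mathcal M_c$ be the set of such points with $\xi=c$, and let $\mathcal H$ be $(d-m)$-dimensional Hausdorff measure. As in WHL, the marginal density and the conditional laws are defined by
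\begin{equation}\label{eq:cond}
\piC(c)\,\pi(A\mid c)=\int_{A\cap\mathcal M_c}\frac{\pi}{J}\,d\mathcal H,\qquad \pi(\Theta\mid c)=1 .
\end{equation}
The coarea formula \citep[3.2.12]{Federer} states that the integral of \eqref{eq:cond} over $c\in\mathcal C$ is $\pi(A)$.

\section{Method}\label{sec:meth}

Both samplers have kernels of the form \eqref{eq:form}, so we treat these first.

\begin{lemma}\label{lem}
Let $P$ be a Markov kernel of the form \eqref{eq:form}, with $a$ finite, positive and symmetric. Put $D_k(x)=\TV(P^k(x,\cdot),\Pi)$.
\begin{enumerate}
\item[(a)] $D_k(x)\to0$ for every $x$, and $\Pi$ is the unique invariant distribution.
\item[(b)] If $a\ge\varepsilon>0$, then $D_k(x)\le(1-\varepsilon)^k$ for all $x$ and $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry,
\begin{equation}\label{eq:col}
\int a(x,y)\,\Pi(dx)=1-r(y),
\end{equation}
so $\Pi P=\Pi$. Hence $g_k=P^k(\cdot,A)-\Pi(A)$ has $\Pi$-mean zero, and for every $\varepsilon>0$,
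\[
g_{k+1}(x)=r(x)g_k(x)+\int\bigl(a(x,y)-\varepsilon\bigr)g_k(y)\,\Pi(dy).
\]
Taking absolute values and the supremum over $A$, we get
\begin{equation}\label{eq:key}
D_{k+1}(x)\le r(x)D_k(x)+\int|a(x,y)-\varepsilon|\,D_k(y)\,\Pi(dy).
\end{equation}
If $a\ge\varepsilon$, the right side is at most $(1-\varepsilon)\sup D_k$. This proves (b).

For (a), let $D=\limsup_k D_k\in[0,1]$. Fatou's lemma, with the integrable majorant $a(x,\cdot)+\varepsilon$, turns \eqref{eq:key} into
\begin{equation}\label{eq:lim}
(1-r(x))D(x)\le\int|a(x,y)-\varepsilon|\,D(y)\,\Pi(dy).
\end{equation}
Integrate against $\Pi(dx)$, rewrite the left side by \eqref{eq:col}, and divide by $\varepsilon$:
\[
0\le\iint\frac{|a(x,y)-\varepsilon|-a(x,y)}{\varepsilon}\,D(y)\,\Pi(dx)\,\Pi(dy).
\]
The fraction lies in $[-1,1]$ and equals $-1$ once $\varepsilon\le a(x,y)$. Letting $\varepsilon\downarrow0$ gives $\int D\,d\Pi=0$. So the right side of \eqref{eq:lim} vanishes for \emph{every} $x$. Since $1-r(x)=\int a(x,y)\,\Pi(dy)>0$, we conclude that $D(x)=0$. Finally, any invariant $\nu$ satisfies $\TV(\nu,\Pi)\le\int D_k\,d\nu\to0$.
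\end{proof}

\subsection{Geometric MCMC}

Let $q_P(\cdot\mid\theta)$ be the Gaussian density centered at $\theta$, with variance $\sigma_N^2$ normal to the level set and $\sigma_T^2$ along it, where $\sigma_N>\sigma_T>0$. At singular points of $\xi$, take any covariance with eigenvalues in $[\sigma_T^2,\sigma_N^2]$. For bounded $\Theta$, these eigenvalue bounds give $q_{\min}:=\inf_{\Theta\times\Theta}q_P>0$.

WHL model teleportation by a volume-preserving bijection $T$ of $\Theta$. Their kernel $K$ draws $\tilde\theta\sim q_P(\cdot\mid\theta)$, rejects if $\tilde\theta\notin\Theta$, and otherwise accepts $\theta'=T\tilde\theta$ with probability
\[
1\wedge\frac{\pi(\theta')\,q_P(T^{-1}\theta\mid\theta')}{\pi(\theta)\,q_P(T^{-1}\theta'\mid\theta)} .
\]
(This is the ratio used in their proofs. Their display (12) interchanges the two preimages.)

WHL justify this model by the properties of the RATTLE integrator. However, RATTLE also depends on a random velocity, and the volume it preserves is that of phase space \citep{LRS}. We therefore also treat a kernel $K'$ that requires no property of the integrator. Let $z$ be a random vector with the same law as $-z$, and let $T_z:\Theta\to\Theta$ be arbitrary maps. For example, $T_z\theta$ may be the endpoint of a RATTLE trajectory whose initial velocity is the tangential part of $z$, with $T_z\theta=\theta$ if the solver fails or leaves $\Theta$. Teleporting first, as in WHL Algorithm~2, $K'$ draws $z$, proposes $\theta'\sim q_P(\cdot\mid T_z\theta)$, and accepts $\theta'\in\Theta$ with probability
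\[
1\wedge\frac{\pi(\theta')\,q_P(\theta\mid T_{-z}\theta')}{\pi(\theta)\,q_P(\theta'\mid T_z\theta)} .
\]

\begin{theorem}\label{thm:geo}
Let $\pi$ be continuous and strictly positive on the compact set $\Theta$, and put $\varepsilon=q_{\min}/\max\pi>0$. Then $\pi$ is the unique invariant distribution of $K$, and
\[
\sup_{\theta\in\Theta}\TV\bigl(K^n(\theta,\cdot),\pi\bigr)\le(1-\varepsilon)^n,\qquad n\ge1 .
\]
The same holds for $K'$.
\end{theorem}

\begin{proof}
The proposal of $K$ has Lebesgue density $q_P(T^{-1}\theta'\mid\theta)\ge q_{\min}$, so $a\ge\varepsilon$ in \eqref{eq:a}. The kernel $K'$ has the form \eqref{eq:form} with $\Pi=\pi$ and
\[
a(\theta,\theta')=\mathbb E\left[\frac{q_P(\theta'\mid T_z\theta)}{\pi(\theta')}\wedge\frac{q_P(\theta\mid T_{-z}\theta')}{\pi(\theta)}\right]\ge\varepsilon .
\]
Replacing $z$ by $-z$ shows that this is symmetric. Lemma~\ref{lem} applies in both cases.
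\end{proof}

The statement for $K$ is WHL Theorem~3.1. It cannot hold without volume preservation. Indeed, for any bijection $T$ of $\Theta$, the proposal has density $q_P(T^{-1}\theta'\mid\theta)$ with respect to the image $\Lambda$ of Lebesgue measure under $T$. By Lemma~\ref{lem}, the unique invariant law of $K$ is then proportional to $\pi(\theta)\Lambda(d\theta)$. This is the posterior only if $\Lambda$ is Lebesgue measure on $\Theta$.

\subsection{Pseudo-marginal MCMC}

For each $c$, let $q_c$ be a probability measure on $\mathcal M_c\cup\{\dagger\}$, where $\dagger$ records a failed root search. On $\mathcal M_c$ it has an $\mathcal H$-density, also written $q_c$. A \emph{batch} $U=(\theta^{(1)},\dots,\theta^{(N)})$ is drawn from $\mu_c=q_c^{\otimes N}$. The weights, the estimator and the resampling kernel are
\[
w_c=\frac{\tilde\pi}{Jq_c},\qquad
W(c,U)=\frac1N\sum_{i=1}^N w_c(\theta^{(i)}),\qquad
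R(c,U;\cdot)=\sum_{i=1}^N\frac{w_c(\theta^{(i)})}{NW(c,U)}\,\delta_{\theta^{(i)}} .
\]
Here $w_c=0$ outside $\mathcal M_c\cap\{q_c>0\}$, and $R$ is a fixed law on $\Theta$ when $W=0$.

From $(c,U)\in\mathcal C\times(\Theta\cup\{\dagger\})^N$, the kernel $\widetilde P$ proposes $c'\sim q(\cdot\mid c)$ and $U'\sim\mu_{c'}$. With the conventions of Section~\ref{sec:pre}, it accepts with probability
\[
1\wedge\frac{W(c',U')\,q(c\mid c')}{W(c,U)\,q(c'\mid c)} .
\]
Let $(c_k,U_k)$ be the resulting chain, with any initial law. The parameter is reconstructed from the stored batch, $\theta_k\sim R(c_k,U_k;\cdot)$. We need only the following part of WHL Assumption~3.1.

\begin{assumption}\label{ass}
The density $q(c'\mid c)$ is strictly positive, and the estimator is unbiased: $\int W(c,U)\,\mu_c(dU)=Z\piC(c)$ for $\piC$-almost every $c$.
\end{assumption}

Let $\tau(c)\in[0,\infty]$ be the standard deviation of $w_c/(Z\piC(c))$ under $q_c$, with $\tau=0$ on the $\piC$-null set where this is undefined.

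\begin{theorem}\label{thm:pm}
Under Assumption~\ref{ass}, the following hold for every $N\ge1$.
\begin{enumerate}
\item[(i)] The unique invariant distribution of $\widetilde P$ is
\[
\Pi(dc,dU)=Z^{-1}W(c,U)\,\mu_c(dU)\,dc,
\]
and its $c$-marginal is $\piC$.
\item[(ii)] $\TV\bigl(\widetilde P^k((c_0,U_0),\cdot),\Pi\bigr)\to0$ for every initial state $(c_0,U_0)$.
\item[(iii)] $\TV(\Law(\theta_k),\pi)\le\TV(\Law(c_k,U_k),\Pi)$ for all $k$, and both sides tend to $0$.
\item[(iv)] If $\theta_k$ is instead resampled from a fresh batch drawn from $\mu_{c_k}$, then for all $k\ge0$, with $C=\tau/2$,
\begin{equation}\label{eq:bound}
\TV(\Law(\theta_k),\pi)\le\TV(\Law(c_k),\piC)+\frac{\mathbb E\,C(c_k)}{\sqrt N}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:cond}, $\int_A w_c\,dq_c\le Z\piC(c)\pi(A\mid c)$ for all $A\subset\Theta$. For Lebesgue-almost every $c$, these two measures have the same finite mass, by unbiasedness or because $\piC(c)=0$. They are then equal, that is,
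\begin{equation}\label{eq:id}
\int W(c,U)\,R(c,U;A)\,\mu_c(dU)=\int_A w_c\,dq_c=Z\piC(c)\,\pi(A\mid c).
\end{equation}
Taking $A=\Theta$ shows that $\Pi$ is a probability measure with marginal $\piC$. Now $\widetilde P$ is the Metropolis--Hastings kernel with $\Lambda=\mu_c(dU)\,dc$, target density $W/Z$ and proposal density $q(c'\mid c)>0$. Lemma~\ref{lem}(a) gives (i) and (ii).

Integrating \eqref{eq:id} over $c$ gives $\Pi R=\pi$. Since $\Law(\theta_k)=\Law(c_k,U_k)R$ and a Markov kernel does not increase $\TV$, the inequality in (iii) follows. The limit follows from (ii) by dominated convergence.

For (iv), write $R_A=R(c,\cdot\,;A)\in[0,1]$. For $\piC$-almost every $c$, the variable $\overline W=W/(Z\piC(c))$ has mean $1$ and variance $\tau(c)^2/N$ under $\mu_c$. By \eqref{eq:id},
\[
\pi(A\mid c)-\int R_A\,d\mu_c=\int(\overline W-1)R_A\,d\mu_c
\le\frac12\int|\overline W-1|\,d\mu_c\le\frac{\tau(c)}{2\sqrt N}.
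\]
Integrate this against the common part $\Law(c_k)\wedge\piC$, whose mass is $1-\TV(\Law(c_k),\piC)$. This bounds $\pi(A)-\mathbb P(\theta_k\in A)$ by the right side of \eqref{eq:bound}, for every $A$.
\end{proof}

If in addition $q\ge q_0>0$ and $W\le W_0$, then Lemma~\ref{lem}(b) and (iii) give $\TV(\Law(\theta_k),\pi)\le(1-Zq_0/W_0)^k$, with no term of order $N^{-1/2}$.

Theorem~\ref{thm:pm} corrects WHL Theorem~3.2 in three places.
\begin{enumerate}
\item WHL state the invariant measure as $\piC(c)\mu_c(dU)\,dc$. By uniqueness, this is right only when $\overline W=1$ almost surely, that is, when the estimator has no variance.
\item WHL include $J$ in the estimator but omit it from the resampling weights. Section~\ref{sec:ex1} shows that their part (iii), which is \eqref{eq:bound}, is then false.
\item WHL claim \eqref{eq:bound} at every $k$ for the stored batch. Their argument takes the batch to have law $\mu_{c_k}$ given $c_k$, which is the setting of (iv). For the stored batch, (iii) yields \eqref{eq:bound} for all large $k$ and any $C\ge0$ with $\int C\,d\piC>0$, since the left side tends to zero and the right side stays away from zero. Section~\ref{sec:ex2} shows that it can fail at $k=2$.
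\end{enumerate}

\section{Case Studies}\label{sec:case}

The proofs above do not depend on this section. In both examples $\theta=(s,t)$ ranges over a compact connected set, $Z=1$, and the weights are bounded.

\subsection{A Ratio Model}\label{sec:ex1}

Let $\Theta=\{1\le t\le2,\ 0\le s\le t\}$, $\xi=s/t$ and $\pi=1/t$. Under $\pi$, the pair $(c,t)$ is uniform on $[0,1]\times[1,2]$. Take $q\equiv1$, and let $q_c$ be uniform on the segment $\mathcal M_c$. Then $J=\sqrt{1+c^2}/t$ and $q_c=1/\sqrt{1+c^2}$, so $w_c=1$. Every proposal is accepted, and $\Law(c_k)=\piC$ for $k\ge1$. The right side of \eqref{eq:bound} therefore tends to zero as $N\to\infty$, for any $\piC$-integrable $C$.

The printed resampling weights $\tilde\pi/q_c$ are proportional to $1/t$. With them, the resampled $t$ has mean $\mathbb E[N/\sum_i t_i^{-1}]$, where the $t_i$ are independent and uniform on $[1,2]$. This tends to $1/\log2$, whereas the posterior mean is $3/2$. So \eqref{eq:bound} fails for large $N$.

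\subsection{A Model with a Rare Large Weight}\label{sec:ex2}

Now use the correct weights and the stored batch. We show that \eqref{eq:bound} can fail for $C=\phi(\tau)$ whenever $\phi\ge0$ satisfies $\phi(\tau)=o(\tau^2)$ as $\tau\to\infty$. This covers $\tau/2$, and also the leading constant in the proof of WHL's reconstruction lemma, which is at most $4(1+\tau)$.

Fix $\kappa>16\phi(0)$, and take $N\ge3$ so large that $\delta=\kappa/\sqrt N\le1/4$. Let $v$ be the probability density on $[0,1]$ that equals $N$ on $H=[0,\delta/N]$ and is constant elsewhere. That constant lies in $[3/4,1]$. Let $V$ be the average of $v$ at $N$ independent uniform points, and put $b=\mathbb E(1-1/V)^+$. If no point lies in $H$, then $V\le1$. Otherwise $V\ge3/2$, and the points in $H$ carry at least half of the total weight. Hence
\[
\delta/4\le(1-e^{-\delta})/3\le b\le\delta .
\]

Let $\Theta=[0,3]\times[0,1]$ and $\xi=s$, with $q_c$ uniform. Split $[0,3]$ into unit intervals $I_0,I_1,I_2$, and let $\pi$ equal $0$, $b\,v(t)$ and $1-b$ over them, respectively. From $I_0$ propose uniformly in $I_1$, and from $I_1$ uniformly in $I_2$. From $I_2$ propose uniformly in $I_1$ with probability $b/(1-b)$, and otherwise uniformly in $I_2$.

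Start in $I_0$. The first proposal is accepted. The second has acceptance ratio $1/V$, so it is rejected with probability $b$. Thus $\Law(c_2)=\piC$ exactly. A rejection requires a point in $H$, so
\[
\TV(\Law(\theta_2),\pi)\ge\mathbb P(\theta_2\in I_1\times H)-\pi(I_1\times H)\ge b/2-b\delta\ge b/4 .
\]
On $I_2$ we have $\tau=0$. On $I_1$ we have $\tau=\tau_1$, where $\kappa\sqrt N-1\le\tau_1^2\le\kappa\sqrt N$. So for large $N$ the right side of \eqref{eq:bound} is at most
\[
\frac{\phi(0)+b\,\phi(\tau_1)}{\sqrt N}\le b\left(\frac{4\phi(0)}{\kappa}+\frac{\kappa\,\phi(\tau_1)}{\tau_1^2}\right)<\frac b4 .
\]

To make $q$ and $\pi$ strictly positive, replace them by $(1-\eta)q+\eta/3$ and $(1-\eta^2)\pi+\eta^2\mathbf 1_{I_0\times[0,1]}$. Then $\tau=0$ on $I_0$, and $\tau$ is unchanged elsewhere. As $\eta\downarrow0$, the acceptance ratio from $I_0$ to $I_1$ tends to infinity, and that from $I_1$ to $I_2$ tends to $1/V$. Both sides of \eqref{eq:bound} therefore converge to their previous values, and the violation persists for small $\eta$.

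\section{Discussion}\label{sec:dis}

The simplification lies in the proof of Lemma~\ref{lem}(a). Its conclusion is classical, but I have not seen it derived from the signed inequality \eqref{eq:key}. The criteria of \citet{KS} and \citet{Forre} cover more kernels than this lemma does. That generality is not needed for the two samplers.

The other ingredients are known. Part (b) is the argument of \citet{Doeblin}, with minorization by the target as for the independence sampler \citep{Tierney,MT}. Using $r(x)<1$ to pass from almost every state to every state follows \citet{Tierney}. Replacing one uniform estimate by a one-parameter family of estimates is also the idea behind weak Poincar\'e inequalities \citep{ALPW}. The kernel $K'$ is an instance of the auxiliary-variable construction surveyed by \citet{ALL}. The measure $\Pi$ is that of \citet{Beaumont} and \citet{AR}, and the exactness $\Pi R=\pi$ is familiar from particle MCMC \citep{ADH}.

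One question is left undecided. With the correct weights and the stored batch, \eqref{eq:bound} might hold at every $k$ for a larger constant $\phi(\tau)$ that is not $o(\tau^2)$. The validity of the sampler does not depend on this, since by Theorem~\ref{thm:pm}(iii) its output converges to the posterior for every fixed $N$.

\end{document}
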